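# On the Limits of Kernelization for Integer Linear Programs: Formulas, Congruences and Non-Binary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Kratsch showed that ILP Feasibility, parameterized by the number of variables plus the number of constraints, has no polynomial kernel unless NP ⊆ coNP/poly. We ask how far this lower bound can be pushed, and we prove two results.

First, every Boolean formula on $n$ variables, of arbitrary size and depth, can be turned in polynomial time into an equivalent ILP with $2n+2$ variables and $4n+2$ inequalities. Hence Kratsch's problem is hard for every level of the WK- and MK-hierarchies of kernelization hardness. The construction represents the whole formula by one linear congruence. It also shows that ILP Feasibility in two variables is $\mathrm{NC}^1$-hard under non-uniform $\mathrm{TC}^0$ reductions.

Second, for pure ILPs such hardness requires unboundedly many non-binary variables. If all but a fixed number $h$ of the variables are binary, there is a polynomial kernel of degree $O(h^2)$. The degree cannot be less than $h$ unless NP ⊆ coNP/poly.

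## 1 Introduction

An integer linear program (ILP) with few variables and few constraints can be large only because its coefficients are long. One might hope that preprocessing can shorten them. This work is about how much computation can be hidden in the coefficients.

Let ILPF($n+m$) be the problem of deciding whether $m$ linear constraints in $n$ integer variables have a solution, with parameter $n+m$. Kratsch [14] ruled out polynomial kernels for it, assuming NP ⊈ coNP/poly. His proof stores many graphs in the digits of the coefficients and lets the ILP look up one of them. In contrast, Etscheid et al. [8] obtained polynomial kernels when all variables have small range, using a theorem of Frank and Tardos [10].

**Formulas as ILPs.** Problems without polynomial kernels are classified further by the hierarchy

$$\mathrm{MK}[1]\subseteq \mathrm{WK}[1]\subseteq \mathrm{MK}[2]\subseteq \mathrm{WK}[2]\subseteq\cdots$$

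of Hermelin et al. [12]. Problems hard for WK[1] are conjectured to have no polynomial Turing kernels. CNF-SAT, parameterized by the number of variables, is MK[2]-complete, and higher levels correspond to formulas of larger constant depth.

Table lookup, as used in [14], is typical of WK[1], where a short witness is checked by reading little of the preprocessed input. Włodarczyk [22] proved that feasibility of $Ax\le b$, $x\ge0$ is WK[1]-complete when the parameter is the number of rows plus the bit size of the largest entry of $A$. Heeger et al. [11] gave kernel lower bounds for Knapsack with few distinct weights but many items. We know of no published result that places ILPF($n+m$) above WK[1]. We show that it is hard for the entire hierarchy, and even for formulas of unbounded depth.

**Theorem 1.** *Given a Boolean formula $\varphi$ on $n\ge 1$ variables, one can compute in time polynomial in $|\varphi|$ an ILP with $2n+2$ variables and $4n+2$ inequalities whose integer solutions project exactly onto the satisfying assignments of $\varphi$. Consequently, ILPF($n+m$) is hard for $\mathrm{WK}[t]$ and $\mathrm{MK}[t]$, for all $t\ge1$, under polynomial parameter transformations.*

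The formula may be exponentially long in $n$. Its length affects only the bit size of the coefficients. A polynomial Turing kernel for ILPF($n+m$) would thus give one for every problem in the hierarchy, and membership of ILPF($n+m$) in any level would collapse the hierarchy to that level. The hardness extends to sparse ILPs, to Unbounded Subset Sum, and to covering and packing ILPs with one constraint (Corollary 1).

The usual ILP for a formula spends one variable per gate. Packing $N$ gate values into the ternary digits of one variable does not help by itself. The $2^N$ numbers with digits in $\{0,1\}$ contain no three-term progression, while two solutions that agree modulo 2 have an integral midpoint. So defining this set already takes $N$ variables.

We instead compute integers $M,U,V,\alpha_0,\dots,\alpha_n$ such that, for all $x\in\{0,1\}^n$,

$$\varphi(x)=1\iff \exists\, u\in\{1,\dots,U\},\ v\in\{1,\dots,V\}:\quad u\equiv\Big(\alpha_0+\sum_{i=1}^n\alpha_ix_i\Big)v \pmod M. \tag{1}$$

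The proof has two steps. The first simulates $\varphi$ by $2\times2$ integer matrices. It is Barrington's commutator argument [2], used in an infinite group as by Robinson [17]; see also Bringmann et al. [4]. The second step is the main one. It replaces the whole matrix product by one congruence, by approximating a triangular linear system with a Cauchy-type system.

The closest relative of this step that we know is Ferman's degeneration of Hankel determinants to continuants [9]. It gives arithmetic circuit lower bounds for the Euclidean scheme on polynomials, which [9] reports were also found by Andrews and Wigderson. Our lemma can be seen as an integer counterpart, with a different proof. It uses Gödel's moduli $1+aB$ and the uniqueness argument of rational reconstruction [21]. Divisibility and continued fractions have appeared in other ILP hardness proofs, for example in [6] and [16].

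**Few non-binary variables.** Both Theorem 1 and the construction in [14] use many variables of huge range. Let ILPF$_h$ be the restriction in which all but at most $h$ variables are explicitly constrained to $\{0,1\}$. The case $h=0$ is covered by [8]. Our second result treats every constant $h$.

**Theorem 2.** *For every fixed $h\ge1$, ILPF$_h$($n+m$) has a kernel of size $(n+m)^{O(h^2)}$. It has no compression of size $O((n+m)^{h-\varepsilon})$, for any $\varepsilon>0$, unless NP ⊆ coNP/poly.*

The kernel combines the decomposition behind the Frank–Tardos theorem with the flat-direction method of parametric integer programming [7]. In that method the number of cases depends on the bit size of the coefficients, and our task is to remove this dependence. Continuous variables change the picture, because in Theorem 1 all but two of the non-binary variables may be taken to be real.

| Variables besides the binary ones | Kernelization for parameter $n+m$ |
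|---|---|
| none | polynomial kernel [8] |
| $h$ integer variables, $h$ fixed | **polynomial kernel, degree between $h$ and $O(h^2)$** |
| any number of integer variables | **hard for all WK[$t$]** |
| two integer and any number of real variables | **hard for all WK[$t$]** |

*Table 1: Bold entries are proved here. The lower bound on the degree assumes NP ⊈ coNP/poly.*

## 2 Preliminaries

A *compression* of size $f$ maps an instance with parameter $k$, in polynomial time, to an equivalent instance of some language with at most $f(k)$ bits. It is a *kernel* if the target is the same problem. A *polynomial Turing kernel* decides the problem in polynomial time using oracle queries of size $k^{O(1)}$. A *polynomial parameter transformation* (PPT) is a polynomial-time many-one reduction whose output parameter is $k^{O(1)}$.

Formulas are built from variables using $\wedge,\vee,\neg$. The class MK[$t$] is the PPT-closure of satisfiability problems for certain formulas of bounded depth, parameterized by the number of variables. Moreover, WK[$t$] ⊆ MK[$t+1$] [12]. So a PPT from satisfiability of arbitrary formulas, with this parameter, proves hardness for all levels.

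The following tools are needed only in Section 4. For a convex body $P\subseteq\mathbb R^h$, let $\mathrm{wd}_d(P)=\max_{y\in P}d\cdot y-\min_{y\in P}d\cdot y$. The *lattice width* $\omega(P)$ is the minimum of $\mathrm{wd}_d(P)$ over nonzero $d\in\mathbb Z^h$.

**Fact 1** ([15]). Given $w\in\mathbb Q^k$ and a rational $0<\varepsilon<1$, one can find in polynomial time $p\in\mathbb Z^k$ and an integer $1\le q\le 2^{k^2}\varepsilon^{-k}$ with $\|qw-p\|_\infty\le\varepsilon$.

**Fact 2** ([10]). Given $w\in\mathbb Q^k$ and an integer $R\ge1$, one can find in polynomial time $\bar w\in\mathbb Z^k$, with entries of $O(k^3+k^2\log R)$ bits, such that $w\cdot x$ and $\bar w\cdot x$ have the same sign for all $x\in\mathbb Z^k$ with $\|x\|_1\le R$.

**Fact 3** (quantitative Helly theorem [1]). For each $h$ there is a constant $c_h$ with the following property. If finitely many halfspaces of $\mathbb R^h$ intersect in a full-dimensional polytope $P$, then some at most $2h$ of them have an intersection of volume at most $c_h\operatorname{vol}(P)$.

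**Fact 4** (flatness theorem, see [13]). For each $h$ there is a constant $f_h$ such that every convex body $P\subseteq\mathbb R^h$ with $\omega(P)\ge f_h$ contains an integer point.

**Fact 5** ([3, 5]). Suppose that the OR of $t$ instances of an NP-hard language, each of length at most $s$, reduces in polynomial time to one instance of a parameterized problem with parameter $k=O(t^{1/h}s^{O(1)})$. Then that problem has no compression of size $O(k^{h-\varepsilon})$, for any $\varepsilon>0$, unless NP ⊆ coNP/poly.

## 3 Expressing formulas by ILPs with few coefficients

This section proves Theorem 1. We pass through a simple model of computation.

A *program* is a sequence $c_1,\dots,c_N$ of affine functions of $x\in\{0,1\}^n$ with integer coefficients, in which $c_j$ is the constant $1$ or $-1$ for every even $j$. It starts with two registers $(p,q)=(0,1)$. Step $j$ executes $p\leftarrow p+c_j(x)q$ if $j$ is odd, and $q\leftarrow q+c_j(x)p$ if $j$ is even. We write $p(x),q(x)$ for the final values.

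**Lemma 1.** *Given a formula $\varphi$, one can compute in polynomial time a program such that $p(x)q(x)>0$ if $\varphi(x)=1$, and $p(x)q(x)<0$ if $\varphi(x)=0$.*

*Proof.* By Spira's balancing procedure [20], which runs in polynomial time, we may assume that $\varphi$ has depth $O(\log|\varphi|)$ and uses only $\neg$ and binary $\wedge$. The two kinds of steps act on the column $(p,q)^T$ by

$$R(c)=\begin{pmatrix}1&c\\0&1\end{pmatrix},\qquad L(c)=\begin{pmatrix}1&0\\c&1\end{pmatrix}.$$

A *word* is a product of such matrices whose arguments are integer affine functions of $x$. It is inverted by reversing it and negating the arguments.

For each subformula $\psi$ we construct a word $W$ and a matrix $g$, the latter given by a word with constant arguments. They will satisfy $g\ne I$, $g\equiv I\pmod 3$, and

$$W(x)=I\ \text{ if }\psi(x)=0,\qquad W(x)=g\ \text{ if }\psi(x)=1 .$$

Such a $g$ is not scalar, since $\det g=1$ and $-I\not\equiv I\pmod 3$.

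For a variable $x_i$ take $W=R(3x_i)$ and $g=R(3)$. If $(W,g)$ belongs to $\psi$, take $(Wg^{-1},g^{-1})$ for $\neg\psi$.

Now let $(W,g)$ and $(W',g')$ belong to $\psi$ and $\psi'$. We claim that, for some $\sigma\in\{I,R(1),L(1)\}$, the matrix $\sigma g'\sigma^{-1}$ does not commute with $g$. Suppose otherwise, and let $X=g'-\frac12\operatorname{tr}(g')I\neq0$. The matrices commuting with $g$ are spanned by $I$ and $g$, so the traceless ones form a line. Hence each $\sigma X\sigma^{-1}$ is a multiple of $X$. Conjugation by a unipotent matrix has only the eigenvalue 1, so $X$ commutes with both $R(1)$ and $L(1)$. Then $X$ is scalar and traceless, contradicting $X\ne0$.

Choose such a $\sigma$. For $\psi\wedge\psi'$ take the commutators $[W,\sigma W'\sigma^{-1}]$ and $[g,\sigma g'\sigma^{-1}]$, where $[a,b]=aba^{-1}b^{-1}$. They have the required properties. Lengths grow by a factor of at most 8 per level, so all words have polynomial length and all matrices have polynomial bit size.

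Let $(W,g)$ belong to $\varphi$. As $g$ is not scalar, one of the vectors $R(k)(0,1)^T$ with $k\in\{-1,0,1\}$ is not an eigenvector of $g$. Replacing $W$ and $g$ by $R(-k)WR(k)$ and $R(-k)gR(k)$, we get $g(0,1)^T=(a,b)^T$ with $a\ne0$. Since $a\equiv0$ and $b\equiv1\pmod 3$, the number $\theta=b/a-\lfloor b/a\rfloor$ lies strictly between 0 and 1. The word

$$R(-1)\,L(-\lfloor b/a\rfloor)\,W$$

therefore maps $(0,1)^T$ to $(-1,1)^T$ if $\varphi(x)=0$, and to $((1-\theta)a,\theta a)^T$ if $\varphi(x)=1$. These are the desired signs.

Finally, rewrite each $L$-factor once by the identity $L(c)=R(-1)L(1)R(-c)L(-1)R(1)$, and merge adjacent $R$-factors. The resulting word alternates, begins and ends with an $R$-factor, and has only $L(\pm1)$ as $L$-factors. Read from right to left, it is a program. ∎

The next lemma is the core of the construction. It recovers the signs of the final registers from one congruence whose multiplier is affine in $x$.

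**Lemma 2.** *Given a program with $p(x)q(x)\ne0$ for all $x\in\{0,1\}^n$, one can compute in polynomial time positive integers $M,U,V$ with $2UV<M$, and an affine function $\alpha$ with coefficients in $\{0,\dots,M-1\}$, such that the following holds. For every $x\in\{0,1\}^n$ there are integers $u,v$ with*

$$u\equiv\alpha(x)v\pmod M,\qquad |u|\le U,\qquad |v|\le V,$$

*where $u$ has the sign of $p(x)$ and $v$ has the sign of $q(x)$.*

*Proof.* **Construction.** Compute an integer $C\ge1$ that bounds all $|c_j(x)|$, and put

$$G=(1+C)^N,\qquad K=8G^4+1,\qquad a_j=K^{N-j},\qquad \Delta=\prod_{i<j}(a_i-a_j),$$

$$H=3G^2(2\Delta G)^N,\qquad B=3\Delta H^2,\qquad \mu_j=1+a_jB .$$

Note that $G\ge1+NC$. Let $M_1$ and $M_2$ be the products of the $\mu_j$ over odd and even $j$, respectively. Set

$$M=BM_1M_2,\qquad U=HM_1,\qquad V=HM_2 .$$

These numbers are independent of $x$ and have $O(N^6\log(1+C))$ bits. Since $B>2H^2$, we have $2UV<M$.

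Each $\mu_j$ is coprime to $B$. A prime dividing $\mu_i$ and $\mu_j$, for $i\ne j$, divides $(a_i-a_j)B$. It then divides $B$, because $\Delta\mid B$, which is impossible. So $B,\mu_1,\dots,\mu_N$ are pairwise coprime.

By the Chinese remainder theorem, applied to each coefficient, we can compute an affine $\alpha$ with $\alpha\equiv0\pmod B$ and

$$\alpha\equiv\begin{cases}-c_j\,(M_1/\mu_j)\,M_2^{-1}\pmod{\mu_j}&\text{for odd }j,\\[2pt] -c_j\,M_1\,(M_2/\mu_j)^{-1}\pmod{\mu_j}&\text{for even }j.\end{cases}\tag{2}$$

This completes the construction. From now on we fix $x$ and write $c_j,p,q$ for $c_j(x),p(x),q(x)$.

**The program as a linear system.** Let $r_j$ be the amount added to a register in step $j$. Let $e_j$ be 1 for odd $j$ and 0 for even $j$. Write $i\not\sim j$ if $i$ and $j$ have different parity. Then

$$r_j=c_j\Big(e_j+\sum_{i\not\sim j,\ i<j}r_i\Big),\qquad p=\sum_{i\text{ odd}}r_i,\qquad q=1+\sum_{i\text{ even}}r_i .$$

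The equations for the $r_j$ have the form $r=f+Tr$, where $f_j=c_je_j$ and $T$ is strictly lower triangular with entries bounded by $C$. Norms in this proof are maximum norms and the induced operator norm. Forward substitution gives $\|(I-T)^{-1}\|\le(1+C)^{N-1}\le G$ and $\|r\|\le C(1+C)^{N-1}\le G$.

**A nearby system.** We now drop the condition $i<j$ and let the sizes of the $a_j$ impose the order of the steps. Consider the system

$$r'_j=c_j\Big(e_j+\sum_{i\not\sim j}\frac{a_i}{a_i-a_j}\,r'_i\Big),\qquad j=1,\dots,N,\tag{3}$$

written as $r'=f+T'r'$. The factor $a_i/(a_i-a_j)$ is within $1/(K-1)$ of 1 if $i<j$, and within $1/(K-1)$ of 0 if $i>j$. Thus $\|T'-T\|\le G/(K-1)$, and the matrix $Z=(I-T)^{-1}(T'-T)$ has norm at most $1/(8G^2)$.

It follows that $I-T'=(I-T)(I-Z)$ is invertible. So (3) has a unique rational solution, and it satisfies $r'=r+Zr'$. Hence

$$\|r'\|\le2G,\qquad \|r'-r\|\le\frac1{4G}.\tag{4}$$

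The matrix $\Delta(I-T')$ is integral, and its absolute row sums are at most $\Delta(1+2NC)\le2\Delta G$. Let $D$ be the absolute value of its determinant. Then $1\le D\le(2\Delta G)^N$, and by Cramer's rule all $\rho_j=Dr'_j$ are integers.

**The short solution.** Define

$$p'=\sum_{i\text{ odd}}\frac{a_iB}{\mu_i}\,r'_i,\qquad q'=1+\sum_{i\text{ even}}\frac{a_iB}{\mu_i}\,r'_i,\qquad u=DM_1p',\qquad v=DM_2q'.$$

Both $u$ and $v$ are integers. We have $a_iB/\mu_i=1-1/\mu_i$. By (4), both $|p'-p|$ and $|q'-q|$ are therefore at most

$$N\Big(\frac1{4G}+\frac{2G}{B}\Big)<1.$$

As $p$ and $q$ are nonzero integers, $u$ and $v$ have the required signs. Also $|p'|,|q'|\le1+2NG\le3G^2$, so $|u|\le U$ and $|v|\le V$.

**The congruence.** Every term of $u=\sum_{i\text{ odd}}\rho_ia_iB\,(M_1/\mu_i)$ is divisible by $B$. Hence $u\equiv0\equiv\alpha(x)v\pmod B$.

Now compute modulo $\mu_j$. Here $B$ is invertible, and so are $\mu_i$ and $a_i-a_j$ for all $i\neq j$. From $a_jB\equiv-1$ we get $\mu_i\equiv(a_i-a_j)B$, and therefore

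$$\frac{a_iB}{\mu_i}\equiv\frac{a_i}{a_i-a_j}\pmod{\mu_j}\qquad(i\ne j).\tag{5}$$

Let $j$ be odd. Only the $j$-th term of $u$ survives, so $u\equiv-\rho_jM_1/\mu_j$. By (5) and (3),

$$c_jv\equiv M_2\,c_j\Big(D+\sum_{i\text{ even}}\frac{a_i}{a_i-a_j}\,\rho_i\Big)=M_2\rho_j .$$

Eliminating $\rho_j$ and comparing with (2) gives $u\equiv\alpha(x)v$.

Let $j$ be even. In the same way, $v\equiv-\rho_jM_2/\mu_j$ and $c_ju\equiv M_1\rho_j$. Since $c_j=\pm1$, we get $u\equiv c_jM_1\rho_j$, and (2) again gives $u\equiv\alpha(x)v$.

The congruence holds modulo each of the coprime factors of $M$, and hence modulo $M$. ∎

We can now assemble the ILP.

*Proof of Theorem 1.* **Construction.** Apply Lemmas 1 and 2, and write $\alpha(x)=\alpha_0+\sum_i\alpha_ix_i$. The variables are $x_1,\dots,x_n,z_1,\dots,z_n,v,w$. The constraints are

$$0\le z_i\le Vx_i,\qquad 0\le v-z_i\le V(1-x_i)\qquad(i=1,\dots,n),\tag{6}$$

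$$1\le\alpha_0v+\sum_{i=1}^n\alpha_iz_i-Mw\le U.\tag{7}$$

For integers $x_i$, the constraints (6) say exactly that $x_i\in\{0,1\}$, $0\le v\le V$, and $z_i=x_iv$. This standard linearization remains valid if the $z_i$ are real. The middle term of (7) then equals $\alpha(x)v-Mw$. Since $U<M$, constraint (7) excludes $v=0$. So $x$ extends to a solution exactly when the right-hand side of (1) holds, and it remains to prove (1).

**Completeness.** If $\varphi(x)=1$, the integers $u,v$ from Lemma 2 are nonzero and have equal signs. After negating both if necessary, they are as required in (1).

**Soundness.** If $\varphi(x)=0$, the integers $u,v$ from Lemma 2 are nonzero and have opposite signs. Suppose that $u^*,v^*$ satisfy the right-hand side of (1). Then $uv^*-u^*v$ is divisible by $M$ and has absolute value at most $2UV<M$. Hence $uv^*=u^*v$. But these two products are nonzero and have opposite signs, a contradiction.

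The construction is a PPT from formula satisfiability, which gives the hardness statement. ∎

The hardness carries over to the restricted ILPs studied in [14]. The routine proof is in Appendix A.

**Corollary 1.** *Satisfiability of a formula on $n$ variables reduces in polynomial time to each of the following problems, with $O(n)$ variables and constraints.*

1. *ILP Feasibility with at most three variables per constraint and at most three constraints per variable.*
2. *Unbounded Subset Sum: one equation $a\cdot y=b$, with positive coefficients, in nonnegative integers.*
3. *Cover ILP and Packing ILP with one constraint besides nonnegativity.*

*Hence each of them, parameterized by variables plus constraints, is hard for all $\mathrm{WK}[t]$ and $\mathrm{MK}[t]$.*

## 4 Polynomial kernelization for few non-binary variables

This section proves Theorem 2. Throughout, $h$ is fixed, and constant factors may depend on it. We first show that a linear form takes only few orders of magnitude on small integer vectors, however long its coefficients are. This is implicit in [10].

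**Lemma 3.** *Given $w\in\mathbb Q^k$ and an integer $R\ge1$, one can compute in polynomial time a set of at most $k$ positive rationals with the following property. For each $x\in\mathbb Z^k$ with $\|x\|_1\le R$ and $w\cdot x\ne0$, some $\lambda$ in the set satisfies*

$$|w\cdot x|\le\lambda\le\Gamma\,|w\cdot x|,\qquad\text{where }\Gamma=2^{k^2}(2R)^{k+1}.$$

*Proof.* If $w=0$, return the empty set. Otherwise we may assume $\|w\|_\infty=1$, rescaling the output accordingly. Fact 1 with $\varepsilon=1/(2R)$ gives $qw=p+w'$ with $\|w'\|_\infty\le1/(2R)$. Wherever $w_i\in\{0,\pm1\}$, the entry $w'_i$ is an integer and hence zero. So $w'$ has smaller support than $w$.

If $p\cdot x\neq0$, then $1/(2q)\le|w\cdot x|\le R$, and $\lambda=R$ works. If $p\cdot x=0$, then $w\cdot x=(w'/q)\cdot x$. We therefore output $R$ and recurse on $w'/q$. There are at most $k$ rounds. The common denominator of the normalized vector never increases, so the time is polynomial. ∎

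A *system* consists of $m$ constraints $Ay\le b(x)$, where $A$ is an integer matrix and $b$ is an integer affine map. The *free* variables $y\in\mathbb Z^h$ are otherwise unrestricted. Each of the $k\ge1$ *small* integer variables $x_i$ has a given range inside $[-2^\ell,2^\ell]$. The main lemma trades a free variable for a small one.

**Lemma 4.** *Given a system with $h\ge1$ free variables, one can compute in polynomial time $(k+m)^{O(h)}$ systems, such that the input is feasible if and only if one of them is. Each has $h-1$ free variables, $m+2h$ constraints, and $k+1$ small variables with $\ell'=O(k^2+k\ell)$.*

*Proof.* A feasible ILP has a solution of polynomial bit size [18]. We may thus add $2h$ constraints that confine $y$ to a box.

Fix an $x$ that extends to a solution. We describe a short sequence of guesses that leads to a feasible new system. The algorithm, which does not know $x$, tries all of them.

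Let $P=\{y\in\mathbb R^h: Ay\le b(x)+\frac12\mathbf 1\}$. Adding $\frac12$ does not change the integer points, and it makes $P$ a full-dimensional polytope. For a set $J$ of $h$ linearly independent rows, let $y_J(x)$ be the point where these relaxed constraints are tight. As a function of $x$, it is affine and can be computed from $J$.

**Guessing the shape.** By Fact 3, some set $S$ of at most $2h$ nonzero rows defines a polytope $Q\supseteq P$ with $\operatorname{vol}(Q)\le c_h\operatorname{vol}(P)$. Guess $S$.

For a unit vector $d$, let $s$ be the largest $(h-1)$-volume of a section of $Q$ orthogonal to $d$. Then $\operatorname{vol}(P)\le s\cdot\mathrm{wd}_d(P)$. Taking cones over that section shows $\operatorname{vol}(Q)\ge s\cdot\mathrm{wd}_d(Q)/h$. Hence, for all $d$,

$$\mathrm{wd}_d(P)\le\mathrm{wd}_d(Q)\le hc_h\,\mathrm{wd}_d(P).\tag{8}$$

For $j\in S$, let $s_j>0$ be the maximum slack of row $j$ over $Q$. It is attained at a vertex $y_J(x)$ with $J\subseteq S$, and we guess this $J$. Then $s_j$ is the value of a known linear form at $(x,1)$. By Lemma 3 with $R=(k+1)2^\ell$, we can guess, among $k+1$ candidates, a number $\lambda_j$ with $s_j\le\lambda_j\le\Gamma s_j$. Here $\log\Gamma=O(k^2+k\ell)$.

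With $A_j$ denoting row $j$, the guesses determine the ellipsoid

$$E=\Big\{y:\ \sum_{j\in S}(A_jy/\lambda_j)^2\le1\Big\}.$$

On $Q$, the value $A_jy$ varies by at most $s_j\le\lambda_j$, so $Q-Q\subseteq\sqrt{2h}\,E$. Conversely, let $g$ be the average of the $|S|$ guessed vertices. It has slack at least $s_j/(2h)$ in each row $j\in S$, so $g+E/(2h\Gamma)\subseteq Q$. With (8), we obtain for all $d$ that

$$\mathrm{wd}_d(P)\le h\,\mathrm{wd}_d(E),\qquad \mathrm{wd}_d(E)\le 2h^2c_h\Gamma\,\mathrm{wd}_d(P).$$

Compute a nonzero $d\in\mathbb Z^h$ minimizing $\mathrm{wd}_d(E)$. This is a shortest vector problem for a rational quadratic form in fixed dimension, so basis reduction [15] and enumeration solve it in polynomial time. The vector $d$ is primitive, and

$$\mathrm{wd}_d(P)\le\Gamma'\omega(P),\qquad\text{where }\Gamma'=2h^3c_h\Gamma .$$

**Guessing the position.** Guess $J^*$ such that $y_{J^*}(x)$ is a vertex of $P$ minimizing $d\cdot y$. We use a shrinking argument as in [7]. If $\omega(P)\le f_h$, let $P'=P$. Otherwise obtain $P'\subseteq P$ by shrinking $P$ towards this vertex by the factor $f_h/\omega(P)$.

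In both cases $P'$ contains an integer point $y$, by the choice of $x$ or by Fact 4. This point satisfies

$$0\le d\cdot y-d\cdot y_{J^*}(x)\le\Gamma'f_h .$$

Round down all coefficients of the affine function $d\cdot y_{J^*}(\cdot)$, and call the result $\beta$. Then

$$|d\cdot y-\beta(x)|\le\Gamma'f_h+(k+1)2^\ell.\tag{9}$$

**Removing a free variable.** Extend $d$ to a unimodular matrix and change coordinates, so that $d\cdot y$ becomes the first free variable. Substitute $\beta(x)+x_{k+1}$ for it, where $x_{k+1}$ is a new small variable with the range given by (9).

Whatever the guesses, a solution of the new system gives a solution of the old one. For the correct guesses, the new system is feasible. There are $O(m^{2h}(k+1)^{2h}m^h)$ sequences of guesses, and we discard those for which some step is undefined. ∎

*Proof of Theorem 2.* **The kernel.** Regard the binary variables as small and the others as free, adding dummy variables if necessary. Apply Lemma 4 for $h$ rounds. This takes polynomial time and yields $(n+m)^{O(h^2)}$ systems without free variables. Each has $O(m)$ constraints and $O(n)$ variables of $O(n^{h+1})$ bits.

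By Fact 2, we can replace every constraint by an equivalent one with coefficients of $n^{O(h)}$ bits. The whole list now has size $(n+m)^{O(h^2)}$. Deciding whether some system in such a list is feasible is in NP. A Karp reduction to ILP Feasibility with binary variables therefore gives the kernel.

**The lower bound.** We compose $t$ instances of Subset Sum, each of length at most $s$. By padding, we may assume that $t=\tau^h$ for an integer $\tau$, and that each instance has $s$ items. Instance $p\in\{0,\dots,t-1\}$ asks for $x\in\{0,1\}^s$ with $F_p(x)=0$, where $F_p$ is affine and $|F_p(x)|<4^s$.

Let $B=4^s\,t!$ and $\mu_p=1+(p+1)B$. These moduli are pairwise coprime, as in Lemma 2. Compute an affine function $F$ with nonnegative integer coefficients such that $F\equiv F_p\pmod{\mu_p}$ for all $p$. Then $x$ solves instance $p$ if and only if $\mu_p$ divides $F(x)$.

Let $\Omega=tB\,F(1,\dots,1)$. We use binary variables $x$, and binary selectors $\xi_{i,d}$ for $1\le i\le h$ and $0\le d<\tau$. The $h$ non-binary variables are $v,z_1,\dots,z_{h-1}$. Write $z_h$ as an abbreviation for $F(x)-(1+B)v-\sum_{i<h}z_i$. The constraints are, for all $i$ and $d$,

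$$\sum_{d'}\xi_{i,d'}=1,\qquad -\Omega(1-\xi_{i,d})\le z_i-d\tau^{i-1}Bv\le\Omega(1-\xi_{i,d}).$$

A solution selects digits $d_1,\dots,d_h$ and has $z_i=d_i\tau^{i-1}Bv$ for all $i$. Summing gives $F(x)=\mu_pv$ for $p=\sum_id_i\tau^{i-1}$, so $x$ solves instance $p$.

Conversely, let $x$ solve instance $p$. Select the base-$\tau$ digits $d_i$ of $p$, and put $v=F(x)/\mu_p$ and $z_i=d_i\tau^{i-1}Bv$. This agrees with the abbreviation $z_h$. All numbers $d\tau^{i-1}Bv$ lie in $[0,\Omega]$, so every constraint holds.

The ILP is built in polynomial time and has $O(s+t^{1/h})$ variables and constraints. Fact 5 completes the proof. ∎

## 5 Further results

Integer programming in two variables is solvable in polynomial time, and its parallel complexity is tied to that of the Euclidean algorithm [19]. The representation (1) gives a hardness result for it. Circuit classes in this section are non-uniform.

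**Theorem 3.** *ILP Feasibility with two variables and four inequalities is $\mathrm{NC}^1$-hard under $\mathrm{TC}^0$ reductions. So is computing a shortest nonzero vector of a two-dimensional integer lattice. Hence neither problem is in $\mathrm{TC}^0$ unless $\mathrm{TC}^0=\mathrm{NC}^1$.*

*Proof.* A language in $\mathrm{NC}^1$ has formulas of polynomial size. For each input length, hard-wire the numbers from (1). Computing $\alpha(x)$ is an iterated addition, which is in $\mathrm{TC}^0$. By (1), the input $x$ is accepted exactly when

$$1\le v\le V,\qquad 1\le\alpha(x)v-Mw\le U$$

has an integer solution $(v,w)$.

For the second claim, take the lattice with basis $(V\alpha(x),U)$ and $(VM,0)$. It consists of the points $(Vu^*,Uv^*)$ with $u^*\equiv\alpha(x)v^*\pmod M$. The pair $(u,v)$ from Lemma 2 gives a nonzero lattice point of length at most $\sqrt2\,UV$.

If $(Vu^*,Uv^*)$ is a shortest nonzero vector, Hadamard's inequality gives $|uv^*-u^*v|\le2UV<M$. This number is divisible by $M$, so the two vectors are parallel. Thus $x$ is accepted exactly when the two coordinates of a shortest vector have the same sign. ∎

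## 6 Conclusion

An ILP with $O(n)$ variables and constraints can evaluate any formula on $n$ inputs, using coefficients that are computable in time polynomial in the length of the formula. This raises the lower bound of [14] to hardness for the whole kernelization hierarchy. For pure ILPs, a constant number $h$ of non-binary variables restores polynomial kernels, with a degree that must grow with $h$ unless NP ⊆ coNP/poly.

Two questions remain open. The first is whether Theorem 1 extends from formulas to circuits, with $n^{O(1)}$ variables and constraints. The second is to close the gap between $h$ and $O(h^2)$ in Theorem 2.

## References

1. I. Bárány, M. Katchalski, J. Pach. Quantitative Helly-type theorems. *Proc. AMS* 86, 1982.
2. D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS* 38, 1989.
3. H. L. Bodlaender, B. M. P. Jansen, S. Kratsch. Kernelization lower bounds by cross-composition. *SIAM J. Discrete Math.* 28, 2014.
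4. K. Bringmann, C. Ikenmeyer, J. Zuiddam. On algebraic branching programs of small width. *J. ACM* 65, 2018.
5. H. Dell, D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *J. ACM* 61, 2014.
6. P. Dvořák, E. Eiben, R. Ganian, D. Knop, S. Ordyniak. Solving integer linear programs with a small number of global variables and constraints. arXiv:1706.06084.
7. F. Eisenbrand, G. Shmonin. Parametric integer programming in fixed dimension. *Math. Oper. Res.* 33, 2008.
8. M. Etscheid, S. Kratsch, M. Mnich, H. Röglin. Polynomial kernels for weighted problems. *JCSS* 84, 2017.
9. A. Ferman. The complete extended Euclidean scheme is not in piecewise arithmetic AC⁰. arXiv:2608.01987.
10. A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1987.
11. K. Heeger, D. Hermelin, M. Mnich, D. Shabtay. No polynomial kernels for Knapsack. arXiv:2308.12593.
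12. D. Hermelin, S. Kratsch, K. Sołtys, M. Wahlström, X. Wu. A completeness theory for polynomial (Turing) kernelization. *Algorithmica* 71, 2015. See also arXiv:1110.0976.
13. R. Kannan, L. Lovász. Covering minima and lattice-point-free convex bodies. *Ann. Math.* 128, 1988.
14. S. Kratsch. On polynomial kernels for integer linear programs: covering, packing and feasibility. ESA 2013. arXiv:1302.3496.
15. A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.* 261, 1982.
16. D. Nguyen, I. Pak. Short Presburger arithmetic is hard. arXiv:1708.08179.
17. D. Robinson. *Parallel algorithms for group word problems.* PhD thesis, UC San Diego, 1993.
18. A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.
19. D. Shallcross, V. Y. Pan, Y. Lin-Kriz. Planar integer linear programming is NC equivalent to Euclidean GCD. *SIAM J. Comput.* 27, 1998.
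20. P. M. Spira. On time-hardware complexity tradeoffs for Boolean functions. *4th Hawaii Int. Conf. on System Sciences*, 1971.
21. P. S. Wang, M. J. T. Guy, J. H. Davenport. P-adic reconstruction of rational numbers. *SIGSAM Bull.* 16, 1982.
22. M. Włodarczyk. Designing compact ILPs via fast witness verification. IPEC 2025. arXiv:2509.25445.

## A Omitted proof from Section 3

*Proof of Corollary 1.* (1) The system (6)–(7) has $O(n)$ nonzero coefficients. As in [14], evaluate each long constraint through partial sums, using one equation on at most three variables per term. Then give each occurrence of an original variable its own copy, and link the copies by a chain of equations. Every variable now lies in at most three constraints. We have added $O(1)$ variables and constraints per nonzero coefficient.

(2) We use the classical aggregation of equations. In every solution of (6)–(7), all variables lie in $[0,(n+1)V]$. For $w$ this follows from $0\le\alpha_i<M$ and $U<M$. Adding slack variables gives equations $e_1(y)=\dots=e_s(y)=0$ in $O(n)$ nonnegative integers, where the $e_j$ are integer affine functions. We can compute a bound $S\ge1$ on the coordinate sum of any solution. With one more slack variable, we add the equation $e_0(y)=\sum_iy_i-S=0$.

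Choose an integer $Y$ larger than every $|e_j(y)|$ for $y\ge0$ with $e_0(y)=0$. Put $F=\sum_{j\ge1}Y^{j-1}e_j$. Let $\Phi$ bound the absolute values of all coefficients of $F$, including the constant term, and let $Z=\Phi(S+2)+1$. The equation

$$Z\,e_0(y)+F(y)=0$$

has the form $a\cdot y=b$ with positive $a$ and $b$. Every solution of the system satisfies it.

Conversely, let a nonnegative integer vector $y$ satisfy it. If $e_0(y)=\delta\ne0$, then

$$|F(y)|\le\Phi(S+|\delta|+1)<Z|\delta|,$$

a contradiction. Hence $e_0(y)=F(y)=0$. The first nonzero $e_j(y)$, if there were one, would be divisible by $Y$ and smaller than $Y$ in absolute value. So all $e_j(y)$ vanish.

(3) The equation $a\cdot y=b$ has a nonnegative integer solution exactly when the covering ILP $\min\{a\cdot y: a\cdot y\ge b,\ y\ge0\}$ has value at most $b$. Equivalently, the packing ILP $\max\{a\cdot y: a\cdot y\le b,\ y\ge0\}$ has value at least $b$. ∎
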